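# Sparsifying Cayley Graphs Beyond the $\log|G|$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh, Lee, Mohanty, Putterman and Zhang, and independently Basu, Kothari, Liu and Meka (SODA 2026), showed that Cayley graphs on a finite group $G$ have $(1\pm\varepsilon)$ spectral sparsifiers with $\mathrm{polylog}|G|/\varepsilon^2$ reweighted generators. For abelian groups the bound has since been lowered to $O(\varepsilon^{-2}\log|G|)$. We ask when the factor $\log|G|$ itself can be avoided.

Our main result replaces the order of the group by the local growth of the finite generating set $S$. In any group, finite or infinite, and for any finite nonempty set $F$, it suffices to keep $O\big(\varepsilon^{-2}\frac{|SF|}{|F|}\log(2|SF|)\big)$ generators. This gives $O(\varepsilon^{-2}\log|G|)$ for every finite group. When $S$ has bounded doubling it gives $O(\varepsilon^{-2}\log|S|)$, in randomized time polynomial in the input size. The method also gives $O_G(\varepsilon^{-2}\log R)$ for words of length at most $R$ in a group with rapid decay, such as a free or hyperbolic group, and $O_d(\varepsilon^{-2}\log R)$ for elements of $\mathrm{GL}_d(\mathbb Z)$ with entries bounded by $R$.

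For finite groups we also determine the worst case at every accuracy. We prove the bound $O(\varepsilon^{-2}\log(2+\varepsilon^2|G|))$, and show that it is tight on $\mathbb F_2^n$ for all $|G|^{-1/2}\le\varepsilon<1$.

## 1 Introduction

A sparsifier of a graph is a reweighted subgraph with nearly the same cuts [BK96] or, more strongly, nearly the same Laplacian. Batson, Spielman and Srivastava [BSS09] showed that average degree $O(1/\varepsilon^2)$ always suffices. A Cayley graph is stored as a list of generators, and deleting arbitrary edges destroys this short description. Khanna, Putterman and Sudan [KPS24] therefore proposed deleting and reweighting whole generators.

Throughout, $G$ is a discrete group, possibly infinite. The set $S=S^{-1}\subseteq G$ is finite and nonempty, and need not generate $G$. The weights $w(s)=w(s^{-1})>0$ are arbitrary. The graph $\mathrm{Cay}(G,S,w)$ joins $g$ to $sg$ by an edge of weight $w(s)$.

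**Definition 1.1.** A *$(1\pm\varepsilon)$ sparsifier* of $\mathrm{Cay}(G,S,w)$ is a Cayley graph $\mathrm{Cay}(G,\widetilde S,\widetilde w)$ with $\widetilde S\subseteq S$ such that, for every finitely supported $f:G\to\mathbb R$,
$$\sum_{s\in\widetilde S}\widetilde w(s)\sum_{g\in G}(f(g)-f(sg))^2\in(1\pm\varepsilon)\sum_{s\in S}w(s)\sum_{g\in G}(f(g)-f(sg))^2 .$$
Its *size* is $|\widetilde S|$. We always take $\varepsilon\in(0,1)$.

For $G=\mathbb F_2^n$, size $\widetilde O(n/\varepsilon^2)$ was obtained in [KPS24]. The main theorem of Hsieh, Lee, Mohanty, Putterman and Zhang [HLM+26] gives size $O(\varepsilon^{-2}\log^5|G|)$ for every finite group and polynomially bounded weights, in randomized $\mathrm{poly}(|G|)$ time. They asked whether $O(\varepsilon^{-2}\log|G|)$ is possible. Basu, Kothari, Liu and Meka [BKLM26] proved $O(\varepsilon^{-2}\log^4|G|)$. For abelian groups, Basu, Kothari, Meka and Tudose [BKMT26] reached $O(\varepsilon^{-2}\log|G|)$, building on work of Reis and Rothvoss [RR26].

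All of these bounds charge for the whole group, even if $S$ occupies a small part of it. None applies to $\mathbb Z$ or to a free group. They also stay at least a logarithmic factor above the degree bound of [BSS09] at every accuracy. This leads to our question:

> *When can a Cayley graph be sparsified to fewer than $\varepsilon^{-2}\log|G|$ generators, and what takes the place of $|G|$ in an infinite group?*

### 1.1 Our Results

Our main theorem removes $|G|$ from both the size and the running time.

**Theorem 1.2.** *Let $G$ be any group and let $F\subseteq G$ be finite and nonempty. Then $\mathrm{Cay}(G,S,w)$ has a $(1\pm\varepsilon)$ sparsifier of size*
$$O\left(\frac{|SF|}{|F|}\cdot\frac{\log(2|SF|)}{\varepsilon^2}\right).$$
*Given $F$ and unit-cost group operations, a randomized algorithm finds it in time polynomial in $|SF|$ and the bit length of the weights.*

The choices $F=G$ and $F=S$ give the following.

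**Corollary 1.3.** *If $G$ is finite, size $O(\varepsilon^{-2}\log|G|)$ suffices. If $G$ is arbitrary and $|S^2|\le\lambda|S|$, size $O(\lambda\varepsilon^{-2}\log(2|S|))$ suffices, and the running time is polynomial in $|S|$ and the bit length of the weights.*

The first statement answers the question of [HLM+26]. The second is a spectral, non-abelian counterpart of a theorem of Sanders [San10]: such a set in an abelian group lies in the $\{0,\pm1\}$-span of $O(\lambda\log|S|)$ elements.

**Remark 1.4 (Schreier graphs).** The weights in Theorem 1.2 work in every orthogonal representation of $G$. Thus one choice of weights sparsifies all Schreier graphs of $(G,S,w)$.

In a non-amenable group, $|SF|/|F|$ can be large for every $F$. Our method still covers many such groups. A finitely generated group has *rapid decay* if there is a constant $C$ with the following property: convolution by any $y$ supported on words of length at most $r$ has norm at most $C(1+r)^C\|y\|_2$ on $\ell^2(G)$. Examples include free groups [Haa79], groups of polynomial growth and hyperbolic groups [Jol90, dlH88], and mapping class groups [BM11].

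**Theorem 1.5.** *Let $R\ge2$. The graph $\mathrm{Cay}(G,S,w)$ has a $(1\pm\varepsilon)$ sparsifier of size*

1. *$O_G(\varepsilon^{-2}\log R)$, if $G$ has rapid decay and $S$ consists of words of length at most $R$ in a fixed finite generating set;*
2. *$O_d(\varepsilon^{-2}\log R)$, if $G=\mathrm{GL}_d(\mathbb Z)$ and the matrices in $S$ have entries of absolute value at most $R$.*

In a free group, $S$ may have $2^{\Omega(R)}$ elements, so for fixed $\varepsilon$ the saving is doubly exponential. Some hypothesis on $G$ is needed. In the lamplighter group over the free group of rank two, the ball of radius $R$ contains $2^{\Omega(R)}$ independent commuting involutions, and a sparsifier of this set must keep all of them.

For finite groups, $\varepsilon^{-2}\log|G|$ turns out not to be the true worst case.

**Theorem 1.6.** *Let $G$ be finite. Then $\mathrm{Cay}(G,S,w)$ has a $(1\pm\varepsilon)$ sparsifier of size*
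$$O\big(\varepsilon^{-2}\log(2+\varepsilon^2|G|)\big).$$
*If $\varepsilon\le|G|^{-1/4}$, then $|G|$ may be replaced in this bound by $D(G)$, the sum of the dimensions of the irreducible complex representations of $G$.*

The second statement uses the matrix Spencer theorem from a recent preprint [Kat26]. No other result here depends on it. If $G$ has $k$ conjugacy classes, then $\sqrt{|G|}\le D(G)\le\sqrt{k|G|}$. So for $\varepsilon\le D(G)^{-1/2}$ we obtain size $O(1/\varepsilon^2)$, matching the degree in [BSS09]. For symmetric groups this holds throughout $|G|^{-1/2}\le\varepsilon\le|G|^{-1/4-o(1)}$.

Our last theorem gives matching lower bounds.

**Theorem 1.7.**

1. *For $G=\mathbb F_2^n$ and $|G|^{-1/2}\le\varepsilon<1$, some weighted Cayley graph requires size $\Omega(\varepsilon^{-2}\log(2+\varepsilon^2|G|))$.*
2. *Suppose that $G$ is as in either part of Theorem 1.5 and has an element of infinite order. For large $R$ and $(\log R)^{-1/2}\le\varepsilon\le1/32$, some set $S$ allowed there requires size $\Omega(\varepsilon^{-2}\log R)$.*

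We prove the upper bounds in Section 2 and the lower bounds in Section 3.

### 1.2 Technical Overview

The proof in [HLM+26] samples generators by importance and applies the matrix Chernoff bound, which depends on the dimension $|G|$. We use instead the partial coloring framework of Reis and Rothvoss [RR20, RR26], as does [BKMT26]. It removes a constant fraction of the $m$ remaining generators whenever the acceptable weight changes have Gaussian measure $e^{-O(m)}$. In [BKMT26] the corresponding volume bound comes from a symmetry among the characters. Our task is to prove it without characters and without counting group elements.

#### 1.2.1 Bounding the Width of Energy Profiles

The *energy profile* $\psi$ of a function lists its energy along each generator. By convex duality, it is enough to bound the Gaussian width of the vectors $(\psi_i/r_i)_i$ subject to $\psi_i\le r_i$, for arbitrary thresholds $r_i$.

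**One scale.** Suppose all $r_i=1$. As Schoenberg observed [Sch38], $e^{-\psi}$ is positive definite. Such functions lie in a ball of the dual of a $q$-th moment trace norm. This dual norm is uniformly convex, which bounds the width. The exponent $q$ need only be large enough for moments to detect the operator norm. That can happen long before $q=\log|G|$.

**Many scales.** In general there may be many dyadic scales among the $r_i$, and we cannot pay for each one. We multiply together functions $e^{-\psi/2^k}$, one for each scale, from coarse to fine. Each multiplication contracts the dual norm. The coarser factors stay bounded below on generators of the current scale. Uniform convexity therefore charges each scale to a drop in the squared norm, and these charges telescope.

#### 1.2.2 High Accuracy

When $m\gg\sqrt{|G|}$, the heavier half of the generators expands outside a subspace of dimension $O(|G|/m)$. By translation invariance, preserving the Laplacian exactly on this subspace costs only that many linear constraints. On its complement, an additive discrepancy bound of Spencer type suffices.

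## 2 Cayley Graph Sparsification

Loops have no energy, so we discard the identity from $S$. Choose $s_1,\dots,s_m$, one from each set $\{s,s^{-1}\}$, and let $w_i$ be the total weight of that set. Define operators on real $\ell^2(G)$ by
$$A_s\delta_g=\delta_{sg},\qquad B_i=\tfrac12\big(A_{s_i}+A_{s_i^{-1}}\big),\qquad L(w)=\sum_iw_i(I-B_i).$$
The energy in Definition 1.1 is $2\langle L(w)f,f\rangle$. For a unit vector $f$, put $\theta_f=(\langle B_if,f\rangle)_i$, so that
$$\langle L(w)f,f\rangle=\langle w,\mathbf 1-\theta_f\rangle .$$
Products, quotients, exponentials and inequalities of vectors in $\mathbb R^m$ are coordinatewise. Logarithms are natural.

All of our upper bounds use one procedure, with different error functions $\eta$.

---

**Algorithm 2.1 (Repeated partial coloring).** The input is $w$ and a target $m_*$. While $w$ has $m>m_*$ nonzero coordinates:

1. Discard the zero coordinates.
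2. Find $x\in[-1,1]^m$ with at least $m/10$ coordinates equal to $-1$ and $\pm L(xw)\preceq\eta(m)L(w)$.
3. Replace $w$ by $(\mathbf 1+x)w$.

---

**Observation 2.2.** *Suppose Step 2 can always be carried out, $\eta(m)\sqrt m$ is nonincreasing, and $\eta(m_*)\le\varepsilon/40$. Then the output is a $(1\pm\varepsilon)$ sparsifier of size at most $2m_*$.*

Indeed, the errors sum to at most $\eta(m_*)\sum_{t\ge0}0.9^{t/2}\le\varepsilon/2$. The accumulated factor thus lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$.

The next definition collects what we need for Step 2.

**Definition 2.3 (Tame sets).** Let $q,K\ge1$. A nonempty convex set $\Theta\subseteq[-1,1]^m$ is *$(q,K)$-tame* if some norm on $\mathbb R^m$ satisfies, for all $y\in\mathbb R^m$, $t\in\mathbb R$, $i\le m$ and $\theta\in\Theta$:

- (T1) $\frac12\big(\|y+te_i\|^2+\|y-te_i\|^2\big)\le\|y\|^2+qt^2$;
- (T2) $\|\theta y\|\le\|y\|$;
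- (T3) $|\langle\theta,y\rangle|\le K\|y\|$.

Its *cone of profiles* is the convex cone $\mathcal C=\{c(\mathbf 1-\theta):c\ge0,\ \theta\in\Theta\}\subseteq\mathbb R^m_{\ge0}$.

### 2.1 Bounding the Width of Energy Profiles

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, with law $\gamma_m$. The *width* of a bounded set $T$ is $\mathrm{wd}(T)=\mathbb E\sup_{a\in T}\langle\xi,a\rangle$. We use two classical facts [Ver18, Chapter 7].

- (Sudakov–Fernique) An $\ell$-Lipschitz map between Euclidean sets increases width by a factor of at most $\ell$.
- (Sudakov) $T$ is covered by $\exp(O(\mathrm{wd}(T)^2/\delta^2))$ Euclidean balls of radius $\delta$.

Here is the key lemma. Its bound does not depend on the thresholds.

**Lemma 2.4.** *Let $\Theta$ be $(q,K)$-tame. For every $r\in(0,\infty)^m$,*
$$\mathrm{wd}\{\psi/r:\psi\in\mathcal C,\ \psi\le r\}\le40K\sqrt{qm}.$$

*Proof.* Write $\|\cdot\|_*$ for the dual norm. By (T2) and (T3), every $\theta\in\Theta$ satisfies $\|\theta z\|_*\le\|z\|_*$ and $\|\theta\|_*\le K$.

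**A convexity inequality.** Every bounded random vector $V=V(\xi)$ satisfies
$$\|\mathbb EV\|_*^2+\frac1q\sum_i\big(\mathbb E[\xi_iV(i)]\big)^2\le\mathbb E\|V\|_*^2. \tag{1}$$
To see this, fix $z,a\in\mathbb R^m$ and put $Y=z+\sum_i\xi_ia_ie_i$. The $\xi_i$ are independent and symmetric, so applying (T1) one coordinate at a time gives $\mathbb E\|Y\|^2\le\|z\|^2+q\sum_ia_i^2$. Since $\|V\|_*^2\ge2\langle V,Y\rangle-\|Y\|^2$,
$$\mathbb E\|V\|_*^2\ge2\langle\mathbb EV,z\rangle-\|z\|^2+\sum_i\big(2a_i\,\mathbb E[\xi_iV(i)]-qa_i^2\big).$$
Maximizing over $z$ and $a$ proves (1).

**Exponentiating at each scale.** It suffices to bound $\mathrm{wd}(\Psi/r)$ for a finite nonempty set $\Psi\subseteq\{\psi\in\mathcal C:\psi\le r\}$. Let $J_k=\{i:2^{k-1}<r_i\le2^k\}$, where $k$ ranges over an integer interval $[k_0,k_1]$ containing all nonempty scales. For $i\in J_k$ and $\psi,\psi'\in\Psi$,
$$|\psi_i-\psi'_i|/r_i\le2e\,\big|e^{-\psi_i/2^k}-e^{-\psi'_i/2^k}\big|.$$
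Choose $\psi\in\Psi$ to maximize $\sum_{i\in J_k}\xi_ie^{-\psi_i/2^k}$, breaking ties in a fixed order. Let $\phi_k=e^{-\psi/2^k}\in\mathbb R^m$ be the resulting random vector. For $i\in J_k$, put $\beta_i=\mathbb E[\xi_i\phi_k(i)]$. Splitting the maximum over scales and applying Sudakov–Fernique to each scale gives
$$\mathrm{wd}(\Psi/r)\le2e\sum_i\beta_i\le2e\Big(m\sum_i\beta_i^2\Big)^{1/2}. \tag{2}$$

Write $\psi/2^k=c(\mathbf 1-\theta)$, using a fixed representation of each element of $\Psi$. Then
$$\phi_k=t_k\mathbf 1+\nu_k,\qquad t_k=e^{-c},\qquad\nu_k=e^{-c}\sum_{j\ge1}\frac{c^j\theta^j}{j!}.$$
The coefficients in this series are Poisson probabilities. Hence multiplication by $\phi_k$ contracts $\|\cdot\|_*$, and $\|\nu_k\|_*\le K(1-t_k)$. We keep the constant term separate because $\|\mathbf 1\|_*$ can be large in a non-amenable group.

**Telescoping over the scales.** Define the deterministic quantities
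$$\Phi_k=\prod_{j=k}^{k_1}\mathbb E\phi_j,\qquad T_k=\prod_{j=k}^{k_1}\mathbb Et_j,\qquad U_k=\Phi_k-T_k\mathbf 1 .$$
In particular $T_{k_1+1}=1$ and $U_{k_1+1}=0$. Define also the random vector
$$V_k=\Phi_{k+1}\phi_k-T_{k+1}t_k\mathbf 1=U_{k+1}\phi_k+T_{k+1}\nu_k .$$
Then $\mathbb EV_k=U_k$, and
$$\|V_k\|_*\le\|U_{k+1}\|_*+KT_{k+1}(1-t_k). \tag{3}$$
Taking expectations and inducting downward gives $\|U_k\|_*\le K(1-T_k)$. So the right side of (3) is at most $K$. Squaring (3) and using $(a+b)^2\le a^2+2b(a+b)$, we get
$$\mathbb E\|V_k\|_*^2\le\|U_{k+1}\|_*^2+2K^2(T_{k+1}-T_k).$$
Apply (1) to $V_k$ and sum over $k$. Both the $\|U_k\|_*^2$ and the $T_k$ telescope, leaving
$$\sum_k\sum_{i\in J_k}\big(\mathbb E[\xi_iV_k(i)]\big)^2\le2qK^2. \tag{4}$$

It remains to compare these coefficients with the $\beta_i$. For $i\in J_k$,
$$\Phi_{k+1}(i)\,\beta_i=\mathbb E[\xi_iV_k(i)]+T_{k+1}\mathbb E[\xi_it_k].$$
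Every $\psi\in\Psi$ has $\psi_i\le2^k$, so $\Phi_{k+1}(i)\ge\exp(-\sum_{j>k}2^{k-j})\ge1/e$. By Bessel's inequality,
$$\sum_i\big(\mathbb E[\xi_it_k]\big)^2\le\mathbb E(1-t_k)^2\le1-\mathbb Et_k .$$
Moreover, $\sum_kT_{k+1}^2(1-\mathbb Et_k)\le\sum_k(T_{k+1}-T_k)\le1$. Together with (4), these bounds give
$$\sum_i\beta_i^2\le2e^2(2qK^2+1)\le6e^2qK^2 .$$
Substituting in (2) proves the lemma. ∎

### 2.2 From Width to Partial Colorings

Let $\mathcal N(P,Q)$ be the least number of translates of $Q$ that cover $P$. Let $\mathbb B$ be the Euclidean unit ball, and let $P^\circ$ be the polar of $P$. We use Anderson's inequality, which says that translating a symmetric convex set cannot increase its Gaussian measure. We also use the following two results.

**Theorem 2.5 ([KM87]).** *Symmetric convex bodies $P,Q\subseteq\mathbb R^m$ satisfy $\mathcal N(Q^\circ,P^\circ)\le e^{O(m)}\mathcal N(P,Q)$.*

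**Theorem 2.6 ([RR23, Theorem 6]).** *For each $\alpha>0$ there is a constant $C$ with the following property. Let $Q\subseteq\mathbb R^m$ be closed, symmetric and convex with $\gamma_m(Q)\ge e^{-\alpha m}$. Let $W$ be a subspace of dimension at least $3m/4$. Then some $x\in CQ\cap W\cap[-1,1]^m$ has at least $m/2$ coordinates in $\{\pm1\}$. Given a separation oracle for $Q$, it can be found in randomized polynomial time.*

Replacing $x$ by $-x$ if necessary, at least $m/4$ coordinates equal $-1$.

**Claim 2.7.** *Let $\Delta\subseteq\mathbb R^m$ be a convex set containing $0$ that is covered by $e^{O(m)}$ balls of radius $\sqrt\kappa$. Then*
$$\gamma_m\{x:|\langle x,a\rangle|\le\sqrt{\kappa m}\text{ for all }a\in\Delta\}\ge e^{-O(m)}.$$

*Proof.* The symmetric convex body $P=\overline{\Delta-\Delta}+\sqrt\kappa\,\mathbb B$ contains $\Delta$. It is covered by $e^{O(m)}$ balls of radius $3\sqrt\kappa$, and hence by $e^{O(m)}$ balls of radius $\sqrt\kappa/2$. By Theorem 2.5 and rescaling, $e^{O(m)}$ translates of $\sqrt{\kappa m}\,P^\circ$ cover $2\sqrt m\,\mathbb B$. This ball has Gaussian measure at least $3/4$. Anderson's inequality now gives $\gamma_m(\sqrt{\kappa m}\,P^\circ)\ge e^{-O(m)}$. ∎

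**Proposition 2.8.** *Suppose a $(q,K)$-tame set contains $\theta_f$ for every unit vector $f$. Then, for all positive weights $w$, Step 2 can be carried out with $\eta(m)=O(K\sqrt{q/m})$.*

*Proof.* Put $\kappa=qK^2$ and $\Delta=\{w\psi:\psi\in\mathcal C,\ \langle w,\psi\rangle\le m\}$. Every $a\in\Delta$ satisfies $a\le b$, where $b_i=\lfloor a_i\rfloor+1$. The vector $b$ has positive integer entries with sum at most $2m$. There are $\binom{2m}{m}\le4^m$ such vectors.

Fix one of them. By Lemma 2.4 with $r=b/w$, the set $\{a/b:a\in\Delta,\ a\le b\}$ has width at most $40\sqrt{\kappa m}$. By Sudakov's inequality, $\{a\in\Delta:a\le b\}$ is therefore covered by $e^{O(m)}$ translates of the ellipsoid $\sqrt\kappa\,\mathrm{diag}(b)\mathbb B$. This ellipsoid contains $\sqrt\kappa\,\mathbb B$, and the ratio of their volumes is $\prod_ib_i\le2^m$. The usual packing argument covers it by $6^m$ balls of radius $\sqrt\kappa$.

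Thus Claim 2.7 applies to $\Delta$. By homogeneity,
$$Q=\big\{x:|\langle xw,\psi\rangle|\le\sqrt{\kappa/m}\,\langle w,\psi\rangle\text{ for all }\psi\in\mathcal C\big\} \tag{5}$$
has Gaussian measure $e^{-O(m)}$. Apply Theorem 2.6 with $W=\mathbb R^m$. Taking $\psi=\mathbf 1-\theta_f$ in (5) gives the inequality required in Step 2. ∎

### 2.3 Spectral Sparsifiers from Local Growth

We build tame sets from two algebras:

- real matrices indexed by a finite set $E$, with trace $\tau=\mathrm{tr}/|E|$;
- the group algebra $\mathbb R[G]=\mathrm{span}\{A_g\}$, where $\tau(X)$ is the common diagonal entry of $X$.

For symmetric $X$ and even $q$, put $\|X\|_q=\tau(X^q)^{1/q}$. We use the standard properties of these norms [PX03]. They increase with $q$, are at most $\|X\|_{\mathrm{op}}$, and are monotone on positive operators. They also satisfy Hölder's inequality $|\tau(X_1\cdots X_q)|\le\prod_j\|X_j\|_q$.

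A *correlation kernel* is the Gram matrix $Z(g,h)=\langle u_g,u_h\rangle$ of a family of unit vectors. We write $\circ$ for the entrywise product. Both parts of the next lemma are known; the first is the uniform smoothness inequality of [TJ74, BCL94]. We include the short proofs.

**Lemma 2.9.** *Let $q\ge2$ be a power of two, and let $X,Y$ be symmetric elements of either algebra.*

1. *$\frac12\big(\|X+Y\|_q^2+\|X-Y\|_q^2\big)\le\|X\|_q^2+q\|Y\|_q^2$.*
2. *$\|Z\circ X\|_q\le\|X\|_q$ for every correlation kernel $Z$. For the group algebra we assume that $Z(g,h)$ depends only on $gh^{-1}$.*

*Proof.* Expand the $q$-th powers. Terms of odd degree in $Y$ cancel, so Hölder's inequality gives
$$\frac{\|X+Y\|_q^q+\|X-Y\|_q^q}{2}\le\sum_j\binom q{2j}\|X\|_q^{q-2j}\|Y\|_q^{2j}\le\big(\|X\|_q^2+q\|Y\|_q^2\big)^{q/2}.$$
The last step uses $\binom q{2j}\le\binom{q/2}jq^j$. Part 1 follows from the power mean inequality.

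For part 2, the map $\delta_g\mapsto\delta_g\otimes u_g$ is an isometry that compresses $X\otimes I$ to $Z\circ X$. Hence $(Z\circ X)^2\preceq Z\circ X^2$. The case $q=2$ holds because $|Z(g,h)|\le1$. For $q\ge4$, induction gives
$$\|Z\circ X\|_q^2\le\|Z\circ X^2\|_{q/2}\le\|X^2\|_{q/2}=\|X\|_q^2.\qquad∎$$

*Proof of Theorem 1.2.* Put $E=F\cup SF$, so $|E|\le2|SF|$. We keep $E$ and $F$ fixed, and apply the following construction to the generators that remain in each round.

Let $\Theta$ consist of all $\theta\in\mathbb R^m$ for which some correlation kernel $Z$ on $E$ satisfies
$$Z(s_i^{\pm1}g,g)=\theta_i\qquad\text{for all }g\in F\text{ and all }i .$$
This set is convex. It contains $\theta_f$, as the choice $u_g=A_{g^{-1}}f$ shows. The same choice works in any orthogonal representation, which gives Remark 1.4.

Let $B_i^F$ be the symmetric $E\times E$ matrix that keeps the entries of $B_i$ whose row or column lies in $F$, and is zero elsewhere. These matrices are nonzero and have disjoint supports. They are nonnegative with row sums at most $1$, so $\|B_i^F\|_{\mathrm{op}}\le1$. Let $q\ge2$ be the least power of two with $2^q\ge|E|$, and define
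$$\|y\|=\Big\|\sum_iy_iB_i^F\Big\|_q .$$
Lemma 2.9(1) gives (T1). Since $Z\circ B_i^F=\theta_iB_i^F$, Lemma 2.9(2) gives (T2).

For (T3), put $X=\sum_i\theta_iy_iB_i^F$. Each column of $B_i^F$ indexed by $F$ sums to $1$. Therefore
$$|\langle\theta,y\rangle|=\frac{|\langle X\mathbf 1_F,\mathbf 1_E\rangle|}{|F|}\le\sqrt{\frac{|E|}{|F|}}\;|E|^{1/q}\,\|X\|_q\le2\sqrt{\frac{|E|}{|F|}}\;\|y\| .$$
So $\Theta$ is $(q,K)$-tame with $K=2\sqrt{|E|/|F|}$. Proposition 2.8 and Observation 2.2 give size $O(qK^2/\varepsilon^2)$, as claimed.

**Running time.** We need a separation oracle for (5). Let $\mathcal C'$ be the set of $\psi$ for which there are Euclidean vectors $(u_g)_{g\in E}$ with
$$\|u_{s_i^{\pm1}g}-u_g\|^2=\psi_i\qquad\text{for all }g\in F\text{ and all }i .$$
Clearly $\mathcal C\subseteq\mathcal C'$. Conversely, replacing $u_g$ by $u_g\oplus t\delta_g$ with $t>0$ adds $2t^2$ to each $\psi_i$. It also makes the points affinely independent, so they lie on a sphere. Thus $\mathcal C'\subseteq\overline{\mathcal C}$, and we may use $\mathcal C'$ in (5).

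Separation now amounts to linear optimization over $\{\psi\in\mathcal C':\langle w,\psi\rangle=1\}$. This is a semidefinite program in the Gram matrix of the $u_g$. A multiple of the identity is strictly feasible. By translating each connected component of the constraint graph, we may bound the trace by $|E|^3/\min_iw_i$. So the ellipsoid method applies [GLS88].

The set $Q$ contains $[-1/m,1/m]^m$. Hence approximate optimization suffices, and rounding $x$ to multiples of $1/m$ changes only the constant in $\eta$. There are $O(\log m)$ rounds, and each adds $O(\log m)$ bits to the weights. ∎

### 2.4 Generalizing to Non-amenable Groups

The group algebra gives a second criterion, which needs no set $F$.

**Theorem 2.10.** *Let $q\ge2$ be even and let $K\ge1$. Suppose that $\|X\|_{\mathrm{op}}\le K\|X\|_q$ for every $X\in\mathrm{span}\{B_1,\dots,B_m\}$. Then $\mathrm{Cay}(G,S,w)$ has a $(1\pm\varepsilon)$ sparsifier of size $O(qK^2/\varepsilon^2)$.*

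*Proof.* Round $q$ up to a power of two. Let $\Theta$ be the convex hull of the vectors $\theta_f$, and put $\|y\|=\|\sum_iy_iB_i\|_q$. Lemma 2.9(1) gives (T1). Lemma 2.9(2), with $u_g=A_{g^{-1}}f$, gives (T2) for each $\theta_f$. Also,
$$|\langle\theta_f,y\rangle|\le\Big\|\sum_iy_iB_i\Big\|_{\mathrm{op}}\le K\|y\|,$$
which is (T3). Both properties pass to convex combinations. The hypothesis passes to subsets of the generators, so Proposition 2.8 applies in every round. ∎

*Proof of Theorem 1.5(1).* Let $X\in\mathrm{span}\{B_i\}$. Then $X^k$ is supported on words of length at most $kR$. By rapid decay,
$$\|X\|_{\mathrm{op}}^k=\|X^k\|_{\mathrm{op}}\le C(1+kR)^C\|X^k\|_2=C(1+kR)^C\|X\|_{2k}^k .$$
For $k=\lceil\log_2R\rceil$, Theorem 2.10 applies with $q=2k$ and $K=O_G(1)$. ∎

For integer matrices we localize the operator norm to finite sets, in the spirit of [CTWY08].

*Proof of Theorem 1.5(2).* Put $M=dR$, so that $\|s^{\pm1}\|_{\mathrm{op}}\le M$ for $s\in S$. Let $P$ be the group of real upper triangular matrices with positive diagonal. Every invertible matrix factors uniquely as $g=o\,\pi(g)$, with $o$ orthogonal and $\pi(g)\in P$. For $s\in S$ we have $\pi(sg)=b\,\pi(g)$, where $b=\pi(so)$ satisfies $\|b^{\pm1}\|_{\mathrm{op}}\le M$.

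Write elements of $P$ as $an$, with $a$ diagonal and $n$ unipotent. The product rule is
$$(a'n')(an)=(a'a)\cdot(a^{-1}n'a)n .$$
Hence Lebesgue measure $\mu$ in the coordinates $(\log a_i,n_{ij})$ is left invariant. Define
$$\Omega(\ell,T)=\{an:|\log a_i|\le\ell\text{ for all }i,\ \ |n_{ij}|\le T^{j-i}\text{ for all }i<j\}.$$
Put $\Omega=\Omega(\log M,M^4)$ and $\Omega'=\Omega(2\log M,dM^4)$. Then $\mu(\Omega')/\mu(\Omega)=O_d(1)$.

Let $b=a'n'$ be as above. Then $a'_i\in[1/M,M]$ and $|n'_{ij}|\le M^2$. For $an\in\Omega$, the entries of the unipotent matrix $a^{-1}n'a$ are therefore at most $M^4$ in absolute value. The product rule gives $b\,\Omega\subseteq\Omega'$.

For $u\in P$, let
$$F_u=\{g\in G:\pi(g)u\in\Omega\},\qquad F'_u=\{g\in G:\pi(g)u\in\Omega'\}.$$
We have just shown that $SF_u\subseteq F'_u$. Each $g$ lies in $F_u$ for a set of $u$ of measure $\mu(\Omega)$, and in $F'_u$ for a set of measure $\mu(\Omega')$. If $g,h\in F_u$, then $gh^{-1}$ is an integer matrix with the same norm as an element of $\Omega\Omega^{-1}$. This norm is $M^{O_d(1)}$, so $|F_u|\le V$ for some $V=M^{O_d(1)}$.

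Let $X\in\mathrm{span}\{B_i\}$ and let $q$ be even. If $f$ is a unit vector supported on $F_u$, then Jensen's inequality and the positivity of $X^q$ give
$$\|Xf\|^q\le\langle X^qf,f\rangle\le\sum_{g\in F_u}X^q(g,g)\le V\|X\|_q^q .$$
For arbitrary finitely supported $f$ and $f'$, Cauchy–Schwarz now gives
$$\mu(\Omega)\langle Xf,f'\rangle=\int\big\langle X(\mathbf 1_{F_u}f),\mathbf 1_{F'_u}f'\big\rangle\,d\mu(u)\le V^{1/q}\|X\|_q\sqrt{\mu(\Omega)\mu(\Omega')}\;\|f\|\,\|f'\| .$$
So Theorem 2.10 applies with $q=2\lceil\log V\rceil=O_d(\log R)$ and $K=O_d(1)$. ∎

### 2.5 Finite Groups at High Accuracy

Let $N=|G|$. We first prove an additive estimate. The corresponding discrepancy bound for $h$ of order $N$ is the group Spencer theorem of [BB26, AS26a].

**Lemma 2.11.** *Let $h\le N$, and let $X_1,\dots,X_h\in\mathbb R[G]$ be symmetric with $\|X_i\|_{\mathrm{op}}\le2$. Put $Y(x)=\sum_ix_iX_i$. For an absolute constant $C$,*
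$$\gamma_h\Big\{x:\|Y(x)\|_{\mathrm{op}}\le C\sqrt{h\log(2+N/h)}\Big\}\ge e^{-O(h)}.$$

*Proof.* For $v\in\mathbb C^G$, write $\hat v=\sum_gv_gA_g$. Then $\langle Xv,v\rangle=\tau(X\hat v\hat v^*)$ for $X\in\mathbb R[G]$. The elements $\hat v\hat v^*$ with $\|v\|\le1$ are exactly the positive elements of $\mathbb C[G]$ of trace at most $1$. Hence
$$\Delta=\{(\langle X_iv,v\rangle)_i:\|v\|\le1\}$$
is convex. Also, $\|Y(x)\|_{\mathrm{op}}=\sup_{a\in\Delta}|\langle x,a\rangle|$.

We cover the unit ball of $\mathbb C^G$ by the small-ball argument of Kuelbs and Li [KL93]. Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^G$. By Schur orthogonality, the matrices $\sum_g\zeta_g\rho(g)$, for inequivalent irreducible unitary representations $\rho$, are independent. Each has independent Gaussian entries of variance $N/\dim\rho$, so its expected squared norm is $O(N)$. There are at most $N$ such matrices. By Markov's inequality, for large $C'$ the symmetric convex set
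$$\mathcal K=\{v:\|\hat v\|_{\mathrm{op}}\le C'N/\sqrt h\}$$
contains $\zeta$ with probability at least $(1-h/2N)^N\ge e^{-h}$.

By symmetry, a translate of $\mathcal K$ by a vector of length at most $\sqrt h$ has probability at least $e^{-2h}$. Take a maximal disjoint family of such translates, and rescale by $1/\sqrt h$. We obtain at most $e^{2h}$ centers $v_0$ in the unit ball, such that every $v$ in the unit ball has the form $v_0+b$ with
$$\|b\|\le2,\qquad\|\hat b\|_{\mathrm{op}}\le\Lambda:=2C'N/h .$$

Let $q\ge2$ be a power of two of order $\log(2+N/h)$, and write $Y=Y(\xi)$. Jensen's inequality gives
$$\|Yb\|^q\le\|b\|^{q-2}\,\tau(Y^q\hat b\hat b^*)\le2^q\Lambda^2\|Y\|_q^q .$$
Thus $|\langle Yv,v\rangle-\langle Yv_0,v_0\rangle|\le2\|Yb\|=O(\|Y\|_q)$. Iterating Lemma 2.9(1) gives $\mathbb E\|Y\|_q^2\le4qh$, while $\mathbb E\langle Yv_0,v_0\rangle=0$.

So $\Delta$ is a union of at most $e^{2h}$ sets of width $O(\sqrt{qh})$. By Sudakov's inequality, it is covered by $e^{O(h)}$ balls of radius $\sqrt q$. Claim 2.7 completes the proof. ∎

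To replace $N$ by $D(G)$ we use two more results.

**Theorem 2.12 (Matrix Spencer; [Kat26, Theorem 1.1]).** *Any $k$ real symmetric $n\times n$ matrices of norm at most $1$ have a signed sum of norm $O(\sqrt{k\log(2+n/k)})$.*

The case $n\le k$ is also proved in [AS26b]. The diagonal case is Spencer's theorem [Spe85].

**Fact 2.13 ([LSV86]).** *Suppose every subfamily of the vectors $X_1,\dots,X_h$ in a normed space has a signed sum of norm at most $\sigma$. Then each $z\in\mathbb R^h$ can be rounded, coordinatewise up or down, to $z'\in\mathbb Z^h$ with $\|\sum_i(z_i-z'_i)X_i\|\le\sigma$.*

**Claim 2.14.** *Lemma 2.11 holds with $D(G)$ in place of $N$ inside the logarithm.*

*Proof.* The norm of $Y(x)$ can be computed in the direct sum of the irreducible representations, taken once each. This space has real dimension $2D(G)$. The bound in Theorem 2.12 increases with $k$, so Fact 2.13 applies with $\sigma=O(\sqrt{h\log(2+D(G)/h)})$. Hence $2^h$ translates of $\{x:\|Y(x)\|_{\mathrm{op}}\le\sigma\}$ cover $[0,1]^h$. This cube has Gaussian measure at least $3^{-h}$, and Anderson's inequality gives the claim. ∎

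*Proof of Theorem 1.6.* If $\varepsilon>N^{-1/4}$, then $\log(2+\varepsilon^2N)\ge\frac12\log N$, and Corollary 1.3 suffices. So assume $\varepsilon\le N^{-1/4}$. Let $D$ stand for $N$ in the first statement and for $D(G)$ in the second. We show that for $m\ge9\sqrt N$, Step 2 can be carried out with
$$\eta(m)=O\Big(\sqrt{\log(2+D/m)/m}\Big).$$
Observation 2.2, with $m_*=C\varepsilon^{-2}\log(2+\varepsilon^2D)\ge9\sqrt N$ for a large constant $C$, then proves the theorem.

Put $h=\lfloor m/2\rfloor\ge4\sqrt N$. Sort the generators by weight, and let $J_+$ and $J_-$ index the $h$ heaviest and the $h$ lightest. Rescale so that $w_i\ge1$ on $J_+$ and $w_i\le1$ on $J_-$.

Let $B_+=\sum_{i\in J_+}B_i$, and let $\Pi$ be its spectral projection onto the eigenvalues above $h/2$. The $B_i$ have disjoint supports, so $\mathrm{tr}(B_+^2)\le hN$. Hence
$$\operatorname{rank}\Pi\le4N/h\le h/4,\qquad L(w)\succeq hI-B_+\succeq\tfrac h2(I-\Pi).$$

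For $x\in\mathbb R^{J_-}$, put $Y(x)=\sum_{i\in J_-}x_iw_i(I-B_i)$. Both $\Pi$ and $Y(x)$ commute with right translations. So $\Pi Y(x)=0$ as soon as $\Pi Y(x)\delta_{\mathrm{id}}=0$. The latter condition defines a subspace $W$ of codimension at most $\operatorname{rank}\Pi\le h/4$. For $x\in W$ we have $Y(x)=(I-\Pi)Y(x)(I-\Pi)$, and therefore
$$\pm Y(x)\preceq\|Y(x)\|_{\mathrm{op}}(I-\Pi)\preceq\frac{2\|Y(x)\|_{\mathrm{op}}}{h}\,L(w).$$

Apply Theorem 2.6 to $W$ and the set in Lemma 2.11 or Claim 2.14. This gives $x\in W\cap[-1,1]^{J_-}$ with $\|Y(x)\|_{\mathrm{op}}=O(\sqrt{h\log(2+D/h)})$ and at least $h/4\ge m/10$ coordinates equal to $-1$. Extending $x$ by zero completes Step 2. ∎

## 3 Sparsification Lower Bounds

### 3.1 Finite Groups at Every Accuracy

Let $G=\mathbb F_2^n$, $N=2^n$ and $\sigma(k)=\sqrt{k\log(2+N/k)}$. Here we allow repetitions among $s_1,\dots,s_m$, and the weights of equal elements add. The matrices $I-B_i$ are simultaneously diagonal. So, by Spencer's theorem, any $k\le N$ of them have a signed sum of norm $O(\sigma(k))$.

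We first find generators for which this is sharp, using the greedy construction of covering codes [Coh83].

**Claim 3.1.** *There is $c>0$ such that, whenever $n\le m\le cN$, some nonzero $s_1,\dots,s_m\in G$ satisfy $\|L(x)\|_{\mathrm{op}}\ge c\,\sigma(m)$ for all $x\in\{\pm1\}^m$.*

*Proof.* For uniform $x\in\{\pm1\}^m$ and $0\le t\le m$, the standard binomial estimate gives
$$p:=\Pr\Big[\sum_ix_i\ge t\Big]\ge c_0e^{-t^2/(c_0m)}$$
with an absolute constant $c_0>0$. Put $t=c\,\sigma(m)$. For small $c$, our assumptions on $m$ give $t\le m$ and $p\ge c_0(2+N/m)^{-1/2}\ge2m/N$.

For a subgroup $\Gamma\le\{\pm1\}^m$, let $U$ be the set of $x$ with $\langle x,a\rangle<t$ for all $a\in\Gamma$. Adjoining an element $a$ to $\Gamma$ replaces $U$ by $U\cap aU$. For uniform $a$, the expected density of this set is the square of the density of $U$.

Start with $\Gamma=\{\pm\mathbf 1\}$ and adjoin $n-1$ elements greedily. The final density is at most $(1-p)^{N/2}\le e^{-m}<2^{-m}$, so $U$ is empty.

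Write the $n$ generators of $\Gamma$, including $-\mathbf 1$, as the rows of a binary matrix. Let $s_i$ be its $i$-th column, which is nonzero. The eigenvalues of $L(x)$ are $\langle x,\mathbf 1\rangle-\langle x,a\rangle$ for $a\in\Gamma$. Since $\Gamma=-\Gamma$, one of them has absolute value at least $t$. ∎

*Proof of Theorem 1.7(1).* Put $m=\lfloor c_1\varepsilon^{-2}\log(2+\varepsilon^2N)\rfloor$ for a small constant $c_1$. If $m<n$, the standard basis proves the theorem, since connectivity forces all $n$ generators to be kept. Otherwise $n\le m\le cN$, because $\varepsilon^2N\ge1$. Take the generators from Claim 3.1.

Let $\delta>0$ be a small constant. Suppose every $w\in\{0,1\}^m$ has a sparsifier $\widetilde w$ with at most $\delta m$ nonzero coordinates. Then $\|L(\widetilde w-w)\|_{\mathrm{op}}\le2\varepsilon m$, and comparing traces gives $\sum_i\widetilde w_i\le2m$.

Apply Spencer's theorem and Fact 2.13 on the support of $\widetilde w$. This gives a nonnegative integer vector $z$, with support at most $\delta m$ and sum at most $3m$, such that
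$$\|L(z-w)\|_{\mathrm{op}}\le2\varepsilon m+O(\sigma(\delta m)).$$
The number of such vectors is at most $\sum_{k\le\delta m}\binom mk\binom{3m}k=e^{O(\delta\log(1/\delta))m}$. So one $z$ serves a set $\mathcal W\subseteq\{0,1\}^m$ of density at least $e^{-O(\delta\log(1/\delta))m}$.

By the bounded differences inequality, two subsets of the cube of density at least $e^{-am}$ are within Hamming distance $\sqrt{2a}\,m$. Apply this to $\mathcal W$ and $\mathbf 1-\mathcal W$. We obtain $w,w'\in\mathcal W$ such that $w-w'\in\{0,\pm1\}^m$ has at most $\delta'm$ zeros, where $\delta'=O(\sqrt{\delta\log(1/\delta)})$. Fill these zeros with signs from Spencer's theorem. Claim 3.1 then gives
$$c\,\sigma(m)\le4\varepsilon m+O\big(\sigma(\delta m)+\sigma(\delta'm)\big).$$

For $0<a\le1$ we have $\sigma(am)=O(\sqrt{a\log(2/a)})\,\sigma(m)$. So for a small absolute constant $\delta$,
$$m\ge(c/8)^2\varepsilon^{-2}\log(2+N/m).$$
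On the other hand, with $u=\varepsilon^2N$ we have $2+N/m\ge2+u/\log(2+u)\ge\sqrt{2+u}$. These two inequalities contradict the choice of $m$ once $c_1<c^2/128$. Hence some weighting requires more than $\delta m$ generators. ∎

### 3.2 Groups with an Element of Infinite Order

*Proof of Theorem 1.7(2).* Fix an element $g$ of infinite order. In $\mathrm{GL}_d(\mathbb Z)$, take an elementary unipotent matrix. Put
$$n=\lfloor\tfrac13\log_3R\rfloor,\qquad k=\lfloor1/(1000\varepsilon^2)\rfloor .$$
Our assumptions give $1\le k\le n$. For $1\le i\le n$ and $1\le j\le k$, put $a_i=3^i$ and $b_j=3^{n+j}$. Let $S=\{g^{\pm(a_i+b_j)}\}$, with weight $1$ on each inverse pair. The exponents are at most $2R^{2/3}$, so $S$ is allowed in Theorem 1.5 for large $R$.

The graph is a disjoint union of copies of a Cayley graph on $\mathbb Z$. Let $\widetilde w$ be a sparsifier and put $y_{ij}=\widetilde w_{ij}-1$. Taking Fourier transforms gives
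$$\Big|\sum_{i,j}y_{ij}\big(1-\cos((a_i+b_j)t)\big)\Big|\le2\varepsilon nk\qquad\text{for all }t .$$

For sign vectors $u$ and $v$, consider the Riesz product
$$\prod_i(1+u_i\cos a_it)\prod_j(1+v_j\cos b_jt).$$
Balanced ternary expansions are unique. Hence this is a probability density on the circle, under which $\cos((a_i+b_j)t)$ has mean $u_iv_j/4$. Integrate against the densities for $(u,v)$ and $(-u,v)$, and subtract. This gives
$$\Big|\sum_{i,j}y_{ij}u_iv_j\Big|\le8\varepsilon nk .$$

Suppose at least half of the pairs are dropped, so that $\sum_{i,j}|y_{ij}|\ge nk/2$. Choose $v$ at random and then $u$ optimally. By Khintchine's inequality, the left side can be made at least
$$\sum_i\Big(\frac12\sum_jy_{ij}^2\Big)^{1/2}\ge\frac{nk}{2\sqrt{2k}} .$$
This forces $k\ge1/(512\varepsilon^2)$, a contradiction. So more than $nk/2=\Omega(\varepsilon^{-2}\log R)$ pairs are kept. ∎
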